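\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\myproof}{\noindent{\bf Proof:\ \ }}
\newcommand{\myqed}{\mbox{QED.}\medskip}
\newcommand{\Comb}{\mbox{\sc Comb}_{\preceq}}
\newcommand{\lem}{\leq_{\rm m}}
\newcommand{\ms}[1]{\{\!\!\{#1\}\!\!\}}

\title{Multiset Ordered Rows are Hard to Propagate\\
with Any Total Ordering of the Columns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Row and column symmetry can be reduced by multiset ordering the rows of a
matrix and sorting its columns in any order we like. We show that no choice of
column order makes this combination tractable, unless P${}={}$NP. For every
total order that can be evaluated in polynomial time, enforcing generalised
arc-consistency on the non-strict ordering constraints taken together is
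polynomial with two rows, but NP-hard with three rows and unboundedly many
values. With two values and unboundedly many rows it is NP-hard, it is
W[1]-hard in the number of rows, and it has no polynomial size decomposition
into clauses. Both NP-hardness results also hold when the columns are multiset
ordered.
\end{abstract}

\section{Introduction}

A solver can often prune more when several constraints are propagated as one.
Symmetry breaking constraints are natural candidates for this, since the same
conjunction is posted in many different models. Frisch {\em et al.}
\cite{mset03} introduced the multiset ordering constraint, and showed how to
enforce generalised arc-consistency (GAC) on two vectors in linear time. The
multiset of values in a row is unchanged when columns are permuted. A modeller
who multiset orders the rows is thus still free to order the columns. In a
timetable with a row for each period and a column for each interchangeable
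guest, for instance, the guests might be sorted lexicographically, by a Gray
code, or by an order designed to suit the propagator.

This paper asks how far the two-vector algorithm can be extended towards such a
combined method. The answer is the same for {\em every} total order on columns
that can be evaluated in polynomial time. With non-strict ordering constraints,
the complexity of enforcing GAC on the combination is as follows.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & fixed number ($\geq 2$) of values & unboundedly many values\\
\hline
two rows & polynomial & polynomial\\
fixed number ($\geq 3$) of rows & polynomial & NP-hard\\
unboundedly many rows & NP-hard & NP-hard\\
\hline
\end{tabular}
\end{center}
The polynomial cases are simple. The difficulty in the others is that we know
nothing about the order. Our reductions are deterministic, and find their
gadgets inside the order using comparisons alone.

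\section{Formal Background}

We consider a matrix of distinct variables with $k$ rows and $m$ columns. Each
domain is an explicitly given subset of $\{0,\ldots,d-1\}$, and running times
are measured in $k$, $m$ and $d$. Enforcing GAC on a constraint removes exactly
the values that occur in no solution. In particular, it decides satisfiability.
Conversely, one satisfiability test for each variable and value suffices to
enforce GAC.

For multisets of integers, $H\lem H'$ holds iff $H=H'$ or the largest value
whose multiplicities differ occurs more often in $H'$. Vectors are compared
through their multisets of values, so 0/1 vectors of equal length are compared
by their sums. Let $W(H)$ be the sum of $(m+1)^v$ over the elements $v$ of $H$,
with repetition. For multisets with at most $m$ elements, $W$ is injective, and
$H\lem H'$ iff $W(H)\leq W(H')$. This is the arithmetic encoding that
\cite{mset03} credits to Barbara Smith.

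A {\em column ordering} $\preceq$ gives, for each $k$ and $d$, a total preorder
on $\{0,\ldots,d-1\}^k$ in which two vectors can be tied only if they are equal
as multisets. It is {\em tie-free} if each of these preorders is a total order.
It is {\em efficient} if two vectors can be compared in time polynomial in $k$
and $d$. No connection between the orders for different $k$ and $d$ is assumed.
For a matrix with rows $\vec r_i$ and columns $\vec c_j$, the constraint
$\Comb$ is
\[
\vec r_1\lem\cdots\lem\vec r_k
\quad\mbox{and}\quad
\vec c_1\preceq\cdots\preceq\vec c_m .
\]

We reduce from two problems. {\sc Clique} is NP-complete, and W[1]-hard in the
size of the clique \cite{df}. In {\sc Cubic Exact Cover} we are given a family
of 3-element sets in which every element lies in exactly three sets, and ask for
a subfamily that covers every element exactly once. This is also NP-complete
\cite{gonzalez}.

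\section{Combined methods}

\subsection{Matrix symmetry}

Flener {\em et al.} \cite{flener} showed that rows and columns can both be lex
ordered, a method known as {\sc DoubleLex}. Multiset ordering one dimension and
lex ordering the other was studied in \cite{ks,mset03,mset09}. Tie-free column
orderings cover every method that breaks all column symmetry, without losing a
symmetry class, by posting one binary relation between neighbouring columns.
Indeed, matrices with two columns force such a relation to be reflexive, total
and antisymmetric. It must also be transitive, as a 3-cycle would leave three
arrangements of the same three columns.

The closest earlier results are that GAC is NP-hard on {\sc DoubleLex}
\cite{knw} and on {\sc SnakeLex} \cite{nw}. Hardness is also known for
sortedness constraints \cite{rusu}, and for matrices with automata in one
dimension and cardinality constraints in the other \cite{regulargcc}. Each of
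these reductions is built for constraints whose form is known. We are not aware
of an earlier hardness result for $\Comb$, even with lex ordered columns.

Narodytska and Walsh \cite{nw} also have a result about arbitrary orderings. For
any ordering of assignments that can be ranked and unranked in polynomial time,
they construct a symmetry group for which recognising least representatives is
NP-hard. That group depends on the ordering, whereas here the symmetry and the
row constraints are fixed in advance. They conjecture that least representatives
are hard for row and column symmetry too. This is a different question from
ours, since $\Comb$ breaks only some symmetry and is easy to check on a complete
assignment.

\subsection{Tractable cases}

\begin{theorem}\label{easy}
For every efficient column ordering, GAC on $\Comb$ can be enforced in
polynomial time if $k=2$, or if $k$ and $d$ are both fixed.
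\end{theorem}
\myproof
Build a graph with $m$ layers. Layer $j$ holds the at most $d^k$ assignments to
column $j$, and arcs join assignments in successive layers that satisfy
$\preceq$. Paths through all the layers are the assignments with ordered
columns. If $k=2$, give the node $(x,y)$ the weight $(m+1)^y-(m+1)^x$, which has
$O(d\log (m+1))$ bits. The constraint is satisfiable iff some such path has
non-negative weight, and we can compute the heaviest one. If $k$ and $d$ are
fixed, we instead record the occurrence counts of all rows along the path. This
needs at most $d^k(m+1)^{kd}$ states in a layer.
\myqed

Neither half of $\Comb$ accounts for the hardness results below. With three
rows, the layered graph deals with the column constraints. The row constraints
are satisfiable iff the middle row can lie between the first row at its minimum
values and the last row at its maximum values. This is a lexicographic interval
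of occurrence vectors. It is thus a union of $O(d)$ boxes, and each box is a
global cardinality constraint \cite{regin}. With two values, the row constraints
just order sums, and a chain of lex ordered columns is tractable
\cite{lexchain}.

\section{Intractability with two values}

\subsection{Background}

We need two lemmas. The first is used in both of our main reductions. It finds
many disjoint intervals in an arbitrary order, each of which will hold one
gadget. The gadgets communicate through shared elements, so the lemma also
provides many of these. Finally, it keeps certain columns, which we will need as
padding, out of the intervals. The choice of $a^*$ in the proof is a
deterministic form of dependent random choice \cite{drc}.

Let $A$ and $B$ be disjoint sets of size $n$, let $U$ be a totally ordered set,
and let $p:A\times B\rightarrow U$ be injective. We also write $p(b,a)$ for
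$p(a,b)$. Each element of $A\cup B$ comes with at most two {\em obstacles}.
These are elements of $U$ outside the image of $p$. Different elements may share
obstacles.

\begin{lemma}\label{embed}
There is an absolute integer constant $C$ with the following property. Let
$N\geq2$ and $n\geq N^C$. After possibly exchanging the roles of $A$ and $B$,
there are distinct {\em bases} $b_1,\ldots,b_N\in B$, pairwise disjoint
intervals $I_1,\ldots,I_N$ of $U$, and sets $S_1,\ldots,S_N\subseteq A$ such
that:
\begin{enumerate}\itemsep=0pt
\item[(a)] $p(a,b_j)\in I_j$ for all $a\in S_j$;
\item[(b)] none of the intervals contains an obstacle of a base or of an element
of $S_1\cup\cdots\cup S_N$;
\item[(c)] any five or fewer of the $S_j$ have at least $n/N^C$ elements in
common.
\end{enumerate}
They can be found with a number of steps and comparisons polynomial in $n$.
\end{lemma}
\myproof
Let $R=5N+2$, $M=2048R^2$ and $T=(8R)^5(M+2)^7$. Choose $C$ so that
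$16T\leq N^C$ for all $N\geq2$. Sort the points $p(a,b)$, and cut $U$ into $M$
intervals, called {\em colours}, each with at most $2n^2/M$ of these points. Let
$\chi(a,b)$ be the colour containing $p(a,b)$.

{\em Choosing a side.} A colour is {\em heavy} at $v\in A\cup B$ if more than
$n/(16R)$ of the pairs containing $v$ have this colour. Otherwise it is {\em
light} at $v$. A colour is heavy at no more than $32Rn/M$ elements of each side.
Hence at most $M(32Rn/M)^2=n^2/2$ pairs have a colour that is heavy at both
ends. Exchanging $A$ and $B$ if necessary, there are at least $n^2/4$ pairs
$(a,b)$ whose colour is light at $a$. Call these the light pairs.

{\em Choosing candidate bases.} We grow a set $B'\subseteq B$, starting from the
empty set. An element $a\in A$ {\em sees} the colours $\chi(a,b)$ with
$b\in B'$. It is {\em saturated} if it sees at least $R$ colours. Suppose fewer
than $n/16$ elements are saturated. The number of light pairs $(a,b)$ in which
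$a$ is unsaturated and does not see $\chi(a,b)$ is then at least
\[
\frac{n^2}{4}-\frac{n^2}{16}-nR\cdot\frac{n}{16R}=\frac{n^2}{8}.
\]
Some $b$ is in at least $n/8$ of these pairs, and we add it to $B'$. This raises
$\sum_a\min(R,\mbox{number of colours seen by }a)$ by at least $n/8$. The sum
cannot exceed $nR$. We therefore reach a set $B'$ of size at most $8R$ for which
at least $n/16$ elements are saturated.

{\em Choosing a typical element.} For $b\in B'$, deleting the obstacles of $b$
cuts the colours into at most $M+2$ intervals. Let $I(a,b)$ be the one that
contains $p(a,b)$. For $F\subseteq B'$ with $1\leq|F|\leq5$, the {\em $F$-type}
of $a$ consists of the tuple $(I(a,b))_{b\in F}$ and the set of colours of the
obstacles of $a$. There are at most $T$ combinations of a set $F$ and an
$F$-type. Call $a$ {\em rare} if, for some $F$, fewer than $n/(16T)$ elements
have the same $F$-type as $a$. Fewer than $n/16$ elements are rare, so we can
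pick a saturated $a^*$ that is not rare.

{\em Choosing the bases.} Take $R$ elements $b\in B'$ with different colours
$\chi(a^*,b)$. Discard those for which this colour contains an obstacle of
$a^*$. At least $5N$ remain. Among these, draw an arc from $b$ to $b'\neq b$ if
$\chi(a^*,b')$ contains an obstacle of $b$. All out-degrees are at most two, so
every subgraph has a vertex with at most four neighbours. A greedy choice thus
gives an independent set $b_1,\ldots,b_N$.

Let $I_j=I(a^*,b_j)$, and let $S_j$ consist of the elements with the same
$\{b_j\}$-type as $a^*$. The intervals lie in different colours, and (a) holds
by definition. The obstacles of $b_j$ avoid $I_j$ by construction, and avoid the
other intervals by independence. The obstacles of an element of $S_j$ have the
same colours as those of $a^*$, and we discarded these colours. This gives (b).
An intersection of at most five $S_j$ is the set of elements with the same
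$F$-type as $a^*$, where $F$ is the corresponding set of bases. As $a^*$ is not
rare, (c) follows.
\myqed

The second lemma gives us a convenient problem to embed. A {\em list network} is
a loopless directed graph in which every node meets three arcs, together with an
integer $L$ in unary and a list $\Lambda_e\subseteq\{0,\ldots,L\}$ for each arc
$e$. It is {\em feasible} if we can choose flows $f(e)\in\Lambda_e$ so that
inflow equals outflow at every node. We use the familiar grid encoding of a
clique (compare {\sc Grid Tiling} in \cite{cygan}).

\begin{lemma}\label{network}
Given a graph $G$ on $h$ vertices and $2\leq q\leq h$, we can build in
polynomial time a list network with $3q^2$ arcs and $L=h^2-1$ that is feasible
iff $G$ has a $q$-clique. Its nodes and arcs depend only on $q$. Each condition
$t\in\Lambda_e$ is either independent of the edges of $G$, or states that one
particular edge is present.
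\end{lemma}
\myproof
Number the vertices from $0$ to $h-1$. For $i,j$ modulo $q$, take nodes
$u_{ij}$ and $v_{ij}$. The arc $v_{ij}\rightarrow u_{i,j+1}$ has the list
$\{0,\ldots,h-1\}$. The arc $v_{ij}\rightarrow u_{i+1,j}$ has the list
$\{0,h,\ldots,(h-1)h\}$. The list of $u_{ij}\rightarrow v_{ij}$ contains
$\alpha+h\beta$, for vertices $\alpha$ and $\beta$, iff either $i=j$ and
$\alpha=\beta$, or $i\neq j$ and $\alpha\beta$ is an edge. Digits in base $h$
are unique. Flow is therefore conserved iff there are $\alpha_i$ and $\beta_j$
such that these three arcs carry $\alpha_i$, $h\beta_j$ and $\alpha_i+h\beta_j$
for all $i,j$. The lists then say that $\alpha_i=\beta_i$ and that these $q$
vertices are pairwise adjacent.
\myqed

\subsection{A worked example}

Consider an arc from $u$ to $v$ with $L=3$ and list $\{0,3\}$. Suppose we have
three columns ${\bf u}\prec{\bf e}\prec{\bf v}$, and could give six successive
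columns of the matrix the choices
\[
\{{\bf u}\},\ \{{\bf u},{\bf e},{\bf v}\},\ \{{\bf u},{\bf v}\},\
\{{\bf u},{\bf v}\},\ \{{\bf u},{\bf e},{\bf v}\},\ \{{\bf v}\}.
\]
Suppose also that the row constraints force ${\bf e}$ to be used exactly once.
As the columns are ordered, the middle four read either
${\bf e},{\bf v},{\bf v},{\bf v}$ or ${\bf u},{\bf u},{\bf u},{\bf e}$. The
number of copies of ${\bf v}$ among them is 3 or 0, and represents the flow. We
used nothing about the order except the relative position of three columns. It
remains to make the rows do the counting, and to stop different arcs from
interfering with each other.

\subsection{Reduction details}\label{arcs}

A {\em block} is a sequence of columns of variables. An assignment to it is {\em
ordered} if successive columns satisfy $\preceq$. The block is {\em confined} to
an interval $I$ if every column of every ordered assignment lies in $I$. Suppose
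we have blocks confined to pairwise disjoint intervals, and some constant
columns outside these intervals. We {\em assemble} them by listing the blocks
and constant columns according to their positions in the order. The resulting
matrix has ordered columns iff every block is ordered.

Take a list network with at most $N$ arcs, and the output of Lemma~\ref{embed}
for a set $U$ of columns and $n\geq16N^{C+1}$. Give each arc $e$ its own base
$b_e$, interval $I_e$ and set $S_e$. Order $S_e$ by the position of $p(a,b_e)$.

For each node $v$ in turn, pick a new element $a_v$ that lies in $S_e$ for all
three arcs $e$ at $v$. If the other end $u$ of such an arc has been dealt with,
we require at least $2N$ elements of $S_e$ strictly between $a_u$ and $a_v$.
There are at most $2N/3$ nodes, so these conditions exclude at most
$2N/3+3(4N+1)<16N$ elements. By (c), a choice exists. Then, for each arc $e$
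from $u$ to $v$, pick a new element $a_e\in S_e$ strictly between $a_u$ and
$a_v$. This is possible since fewer than $2N$ elements are picked in all.

The {\em arc block} of $e$ consists of the constant column $p(a_u,b_e)$, then
$L+1$ {\em free} columns numbered $L,L-1,\ldots,0$, and then the constant column
$p(a_v,b_e)$. If $p(a_v,b_e)\prec p(a_u,b_e)$, we write the whole block
backwards. Its end columns confine it to $I_e$. Free column $t$ {\em offers} the
elements $a_u$ and $a_v$, and also offers $a_e$ iff $t\in\Lambda_e$. To {\em
use} an offered element $a$ is to take the value $p(a,b_e)$. Finally, we set
{\em demands}
\[
\tau(a_e)=1,\qquad \tau(a_v)=L\cdot\mbox{outdegree}(v),
\]
and $\tau(a)=0$ for all other $a$. The demands add up to the number of free
columns.

\begin{lemma}\label{blocks}
The network is feasible iff every free column can use an offered element so that
all arc blocks are ordered and each $a$ is used exactly $\tau(a)$ times.
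\end{lemma}
\myproof
Only the block of $e$ offers $a_e$. Suppose exactly one free column uses it, and
call its number $f(e)$. The possible numbers are those in $\Lambda_e$. The block
is ordered iff the $f(e)$ free columns with smaller numbers use $a_v$ and the
$L-f(e)$ with larger numbers use $a_u$. For any node $v$, the element $a_v$ is
then used
\[
\sum_{e\ {\rm into}\ v}f(e)+\sum_{e\ {\rm out\ of}\ v}(L-f(e))
\]
times. This equals $\tau(a_v)$ iff flow is conserved at $v$.
\myqed

\subsection{Theoretical properties}

\begin{theorem}\label{boolean}
For every efficient tie-free column ordering, satisfiability of $\Comb$ on 0/1
matrices is NP-complete, and is W[1]-hard when the parameter is the number of
rows.
\end{theorem}
\myproof
Membership in NP is clear. Take the network of Lemma~\ref{network}, and let
$N=3q^2$ and $n=16N^{C+1}$. The matrix has $k=2n+2$ rows: a first row, one row
for each element of $A\cup B$, and a last row. Let $U=\{0,1\}^k$. For
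$v\in A\cup B$, let ${\bf 1}_v$ be the column whose only 1 is in row $v$, and
let $\bar v$ be the column whose only 0 is in row $v$. These are the obstacles
of $v$. Let $p(a,b)={\bf 1}_a+{\bf 1}_b$. This is symmetric in $A$ and $B$, so
it does not matter whether Lemma~\ref{embed} exchanges them.

Build the arc blocks. A free column in the block of $e$ has 1 in row $b_e$, the
domain $\{0,1\}$ in the rows that it offers, and 0 elsewhere. We add the
following padding columns: $\bar a$ and $\bar b$ for each constant column
$p(a,b)$ of a block, $\bar b_e$ for each free column in the block of $e$, and
$\tau(a)$ further copies of each $\bar a$. By (b), these lie outside all the
intervals, so we can assemble the matrix.

Let $K$ be the number of padding columns. The first row, the last row and all
rows in $B$ have sum $K$. A row $a\in A$ has sum $K-\tau(a)$ plus its number of
ones in free columns. The rows are thus multiset ordered iff each row $a\in A$
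has exactly $\tau(a)$ ones in free columns. By Lemma~\ref{blocks}, a feasible
network gives a solution.

Conversely, take a solution. No free column in the block of $e$ equals
${\bf 1}_{b_e}$, since this obstacle is outside $I_e$. Each free column
therefore has a 1 in at least one offered row. The demands add up to the number
of free columns, so each has exactly one such 1. That is, each uses an offered
element, and Lemma~\ref{blocks} shows that the network is feasible.

The construction takes polynomial time, $m=O(q^2h^2)$, and $k$ is a polynomial
in $q$ alone. Both hardness claims follow.
\myqed

The algorithm of Theorem~\ref{easy} takes time $(m+1)^{O(k)}$ on 0/1 matrices.
Unless FPT${}={}$W[1], no efficient tie-free ordering lets us improve this to a
function of $k$ times a fixed polynomial in $m$.

\section{Intractability with three rows}

With three rows, the two outcomes of Lemma~\ref{embed} are no longer symmetric.
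One lets us vary the middle row. This row can be squeezed between two constant
rows, and arc blocks work as before. The other lets us vary only the outer rows.
Small values in the first row and large values in the last always help the row
constraints. We must then find places where the column ordering forces a
trade-off between the two.

\subsection{Background}

A {\em grid} is a product of two sets of integers. We use two classical results.
K\H{o}v\'ari, S\'os and Tur\'an \cite{kst} proved that a subset of a
$w\times w$ grid that contains no $g\times g$ grid has at most
$(g-1)^{1/g}w^{2-1/g}+gw$ points. Fishburn and Graham \cite{fg} (see also
\cite{bst}) proved that for every $g$ there is a $g'$ such that any total order
on a $g'\times g'$ grid is {\em lexicographic} on some $g\times g$ subgrid. This
means that points are compared first on one coordinate, the {\em major} one, and
then on the other, each in a fixed increasing or decreasing direction. We need
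both results only for constant $g$.

We also recast exact cover in terms of tokens. A {\em token system} has a set of
{\em sites}, each with a demand, and two kinds of gadget. A {\em wire} joins two
sites and places one token on either of them. A {\em fork} has a centre and two
ends. It places either two tokens on the centre, or one on each end. The system
is {\em solvable} if every site can receive exactly its demand. A {\em group} is
either the three sites of a fork, or a single site that is in no fork.

\begin{lemma}\label{tokens}
{\sc Cubic Exact Cover} reduces in polynomial time to solvability of token
systems in which forks are disjoint, each site meets at most three wires, each
group meets at most four wires, and the total demand is the number of tokens.
\end{lemma}
\myproof
Each element $c$ has a site $c^+$ with demand 1 and a site $c^-$ with demand 2.
Each set $\{c_1,c_2,c_3\}$ has a fork with centre $s_0$ and ends $s_1,s_2$, and
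a fork with centre $s'_0$ and ends $s'_1,s'_2$. Centres have demand 2 and ends
have demand 1. The set also has seven wires:
\[
c_1^-\rightarrow s_0,\quad c_2^-\rightarrow s_0,\quad
s_1\rightarrow s'_0,\quad c_3^-\rightarrow s'_0,\quad
s_2\rightarrow c_1^+,\quad s'_1\rightarrow c_2^+,\quad s'_2\rightarrow c_3^+.
\]
Say that a wire is {\em on} if its token is at the head of the arrow, and that a
fork is on if its tokens are at the ends. The demands at centres and ends are
met iff, for each set, its nine gadgets are all on or all off. The demands at
$c^+$ and $c^-$ then both say that exactly one set containing $c$ is on. With
$\nu$ sets there are $\nu$ elements, $11\nu$ tokens, and a total demand of
$11\nu$.
\myqed

\subsection{Wires and forks}

In this subsection the middle entry of every column is a constant $b$. We write
$(x,z)$ for the column $(x,b,z)$, and assume that different columns are not
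tied. The sites are totally ordered. Each site $s$ has a {\em point}
$(x_s,z_s)$, and both $x_s$ and $z_s$ increase strictly with $s$.

An entry of a block is either constant or {\em open}. An open entry in the first
row has a domain $\{x_s,x_{s'}\}$, and one in the last row has a domain
$\{z_s,z_{s'}\}$. Under an assignment, the open entries of the first row name a
multiset $P$ of sites, and those of the last row name a multiset $Q$. We say
that $P$ {\em dominates} $Q$ if, after sorting both, each element of $P$ is at
least the corresponding element of $Q$. This implies $Q\lem P$. A block {\em
implements} a gadget if:
\begin{enumerate}\itemsep=0pt
\item[(i)] each outer row has as many open entries as the gadget has tokens;
\item[(ii)] $P$ dominates $Q$ in every ordered assignment;
\item[(iii)] the multisets $P$ that arise in ordered assignments with $P=Q$ are
exactly the two placements of the gadget.
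\end{enumerate}

\begin{lemma}\label{fork}
Suppose the order is lexicographic on the $3\times3$ grid spanned by the points
of the three sites of a fork. Suppose the centre is the least of these sites if
$x$ is major, and the greatest if $z$ is major. Then the fork is implemented by
a block of at most four columns, all of whose assignments lie in this grid.
\end{lemma}
\myproof
Let $x$ be major. Call the sites $0<1<2$, and abbreviate $(x_i,z_j)$ to $(i,j)$.
Reversing the order just reverses the block, so we can assume that $z$ is
compared in increasing direction.

If $x$ is also increasing, take the block
\[
(0,\{0,1\}),\quad(0,\{0,2\}),\quad(\{0,1\},0),\quad(\{0,2\},0).
\]
If $Q=\ms{0,0}$, any $P$ dominates it. Otherwise an ordered assignment has
$(0,2)$ as its second column. The last two are then $(1,0)$ and $(2,0)$, so
$P=\ms{1,2}$, which dominates $Q$. Taking all lower values, or all upper values,
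gives the two placements.

If $x$ is decreasing, take the block
\[
(\{0,2\},\{0,1\}),\quad(\{0,1\},\{0,2\}),\quad(0,0).
\]
In an ordered assignment, a column with first coordinate 0 must equal $(0,0)$,
and so must all later columns. There are thus three cases. We may have
$P=Q=\ms{0,0}$. We may have $P=\ms{0,2}$, with $Q$ equal to $\ms{0,0}$ or
$\ms{0,1}$. Or we have $P=\ms{1,2}$, which dominates every possible $Q$, and
equals it in the ordered assignment $(2,1),(1,2),(0,0)$.

If $z$ is major, exchange the two coordinates and number the sites downwards
from the greatest. Each of these changes reverses the direction of domination,
so together they preserve (ii).
\myqed

A wire will join sites whose points come from different grids, and we have no
control over the columns that mix their coordinates. It turns out that most
choices of the two points work regardless.

\begin{lemma}\label{wire}
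Let $X\times Z$ and $X'\times Z'$ be $g\times g$ grids inside an interval $I$,
where $g\geq4$, $\max X<\min X'$ and $\max Z<\min Z'$. For all but a fraction
$4/\sqrt g$ of the choices of $(x,z)\in X\times Z$ and $(x',z')\in X'\times Z'$,
a wire between sites with these points is implemented by a block confined to
$I$. The block has at most three columns, and its outer rows use only values
from $X\cup X'$ and $Z\cup Z'$ respectively.
\end{lemma}
\myproof
The block must allow $x$ with $z$, allow $x'$ with $z'$, and forbid $x$ with
$z'$. If $(x,z')$ is not between $(x,z)$ and $(x',z')$, we use these two as
constant end columns, in increasing order, and put the column
$(\{x,x'\},\{z,z'\})$ between them.

Otherwise, suppose first that
\begin{equation}\label{rising}
(x,z)\prec(x,z')\prec(x',z').
\end{equation}
It is enough to find $u\in X$ and $v\in Z'$ with
\begin{equation}\label{cross}
(u,z)\preceq(x,v)\prec(u,z')\preceq(x',v).
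\end{equation}
The block $(u,\{z,z'\}),\ (\{x,x'\},v)$ then forbids only $x$ with $z'$. It is
confined to $I$ because $(u,z)$ and $(x',v)$ are in $I$.

Fix $z$ and $x'$. Let $E$ be the set of $(x,z')\in X\times Z'$ that satisfy
(\ref{rising}) but have no such $u$ and $v$. Suppose $E$ contains a $2\times2$
grid $\{x_1,x_2\}\times\{z_1,z_2\}$, labelled so that $(x_1,z_1)$ is its least
point. By (\ref{rising}), $(x_i,z)\prec(x_i,z_j)\prec(x',z_j)$ for all $i,j$. If
$(x_1,z_2)\prec(x_2,z_1)$, then
\[
(x_1,z)\prec(x_1,z_1)\prec(x_1,z_2)\prec(x_2,z_1)\prec(x',z_1).
\]
Hence $u=x_1$ and $v=z_1$ satisfy (\ref{cross}) for the pair $(x_1,z_2)$. If
not, we have both $(x_2,z_1)\prec(x_1,z_2)$ and $(x_1,z_1)\prec(x_2,z_2)$. Write
$\{x_1,x_2\}=\{x,u\}$ with $(x,z_2)\prec(u,z_2)$. Then
\[
(u,z)\prec(u,z_1)\prec(x,z_2)\prec(u,z_2)\prec(x',z_2).
\]
Hence $u$ and $v=z_2$ satisfy (\ref{cross}) for the pair $(x,z_2)$. Either way
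we contradict the definition of $E$.

So $E$ contains no $2\times2$ grid, and $|E|\leq g^{3/2}+2g\leq2g^{3/2}$.
Summing over $z$ and $x'$, at most $2g^{7/2}$ choices satisfy (\ref{rising}) and
fail. The same bound holds for the reverse of (\ref{rising}), by reversing the
order and the block. There are $g^4$ choices in all.
\myqed

\subsection{Theoretical properties}

\begin{theorem}\label{three}
For every efficient column ordering and every fixed $k\geq3$, satisfiability of
$\Comb$ on matrices with $k$ rows and unboundedly many values is NP-complete.
\end{theorem}
\myproof
We give the reduction for $k=3$. For larger $k$, extend every column with
constant entries larger than all other values, and use the order on the extended
columns. The extra row constraints then always hold.

Take an instance of {\sc Cubic Exact Cover}. Lemma~\ref{tokens} gives an
equivalent token system. As {\sc Clique} is NP-hard, Lemma~\ref{network} gives
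an equivalent list network. Let $N\geq2$ bound the numbers of gadgets, groups
and arcs. Let $w=N^{C'}$ for a sufficiently large absolute constant $C'$.

{\em The columns.} Split $\{1,\ldots,2w^2+w^3\}$ into ranges $V_1$, $V_2$ and
$V_3$ of sizes $w^2$, $w^3$ and $w^2$. Split $V_1$ into consecutive ranges
$X^1<\cdots<X^w$ of size $w$, and split $V_3$ likewise into $Z^1<\cdots<Z^w$.
Call $X^t\times Z^t$ the $t$th {\em band}. Let $A$ be the union of the bands and
let $B=V_2$, so that $n=w^3$. Let $p((x,z),b)=(x,b,z)$. For $x\in V_1$,
$b\in V_2$ and $z\in V_3$, define padding columns
\[
\bar x=(0,x,x),\qquad \bar b=(b,0,b),\qquad \bar z=(z,z,0).
\]
The obstacles of $(x,z)$ are $\bar x$ and $\bar z$, and the obstacle of $b$ is
$\bar b$. Let $U$ consist of $V_1\times V_2\times V_3$ and all padding columns.
These columns have different multisets, so $\preceq$ orders $U$ without ties. We
apply Lemma~\ref{embed}.

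{\em The padding.} In both cases below we build blocks over
$V_1\times V_2\times V_3$, confined to different intervals $I_j$. Let $\ell$ be
their total number of columns, and let $H_i$ be the multiset that an assignment
puts in row $i$ of these columns. We also choose {\em target} multisets $T_i$ of
$\ell$ values from $V_i$. Each value in a target will be a base, an element of
some $S_j$, or a coordinate of one of these. We add one copy of $\bar v$ for
each occurrence of $v$ in a target. By (b), we can assemble the matrix.

In row $i$, the padding contributes $\ell$ zeros and the two targets other than
$T_i$. The weight of this row is thus $W(H_i)-W(T_i)$ plus a quantity that does
not depend on $i$. Hence the rows are multiset ordered iff
\begin{equation}\label{rows}
W(H_1)-W(T_1)\ \leq\ W(H_2)-W(T_2)\ \leq\ W(H_3)-W(T_3).
\end{equation}

{\em Case 1: the lemma exchanges $A$ and $B$.} The bases are pairs $(x,z)$, and
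the $S_j$ are subsets of $V_2$. Build the arc blocks of Section~\ref{arcs}. A
free column has its base in the outer rows, and its offered elements as the
domain of its middle entry. The multisets $H_1$ and $H_3$ are constant, and we
take them as $T_1$ and $T_3$. Let $T_2$ contain the middle entries of the
constant block columns, and $\tau(a)$ further copies of each $a$. Then
(\ref{rows}) says that $H_2=T_2$, which is to say that all demands are met. By
Lemma~\ref{blocks}, the matrix has a solution iff the network is feasible.

{\em Case 2: there is no exchange.} The bases are in $V_2$, and the $S_j$ are
sets of pairs. Give each gadget of the token system its own index $j$. Its block
will have the middle entry $b_j$ throughout. Let $g=200^2$, and let $g'$ be the
Fishburn--Graham constant for subgrids of size $3g\times3g$.

For each group, intersect the sets $S_j$ of the at most five gadgets that meet
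it. By (c), the intersection has at least $w^3/N^C$ pairs. There are therefore
at least $w/(2N^C)\geq N$ bands in which it has at least $w^2/(2N^C)$ pairs.
Give each group a different such band. For $C'$ large enough, the
K\H{o}v\'ari--S\'os--Tur\'an bound gives a $g'\times g'$ grid inside this band
and inside the intersection. As $g'$ is constant, exhaustive search finds one in
polynomial time.

If the group is a single site, give the site any $g\times g$ subgrid. If it is a
fork with index $j$, find a $3g\times3g$ subgrid on which the order of the
columns $(x,b_j,z)$ is lexicographic. Split each side into lower, middle and
upper thirds. Give the three diagonal $g\times g$ grids to the three sites, with
the lowest going to the centre if $x$ is major, and the highest otherwise. For
any two sites of the system, the grid of one is now entirely below that of the
other in both coordinates. This orders the sites.

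We next choose a point in the grid of each site. By (a), Lemma~\ref{wire}
applies to every wire, and at most a fraction $1/50$ of the pairs of points fail
for that wire. Call a point {\em poor} for a wire if it fails with more than
$1/7$ of the points at the other end. At most a fraction $7/50<1/7$ of the
points at either end are poor. Go through the sites in turn. For each, choose a
point that is not poor for any of its wires, and does not fail with any point
already chosen at the other end of one of them. A site meets at most three
wires, so at most $6/7$ of its points are excluded.

By Lemmas~\ref{fork} and~\ref{wire}, every gadget is now implemented by a block
confined to its own interval. The multiset $H_2$ is constant, and we take it as
$T_2$. Let $D$ be the multiset containing each site as often as its demand. Let
$T_1$ consist of the constant entries in the first row of the blocks, together
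with $x_s$ for each occurrence of $s$ in $D$. Define $T_3$ in the same way from
the last row and the $z_s$. Both have size $\ell$, by (i) and
Lemma~\ref{tokens}. Let $P_j$ and $Q_j$ be the multisets of sites named in block
$j$. Both $x_s$ and $z_s$ increase with $s$. After cancelling the constant
entries, (\ref{rows}) therefore becomes
\[
\sum_j P_j\ \lem\ D\ \lem\ \sum_j Q_j ,
\]
where the sums are multiset unions. In a solution, (ii) gives $Q_j\lem P_j$ for
all $j$. Since weights add, this forces $P_j=Q_j$ for all $j$ and
$\sum_jP_j=D$. By (iii), the $P_j$ solve the token system. Conversely, (iii)
turns a solution of the token system into ordered assignments of all blocks with
$\sum_jP_j=D=\sum_jQ_j$, and hence into a solution of $\Comb$.

In both cases the matrix is built in polynomial time, and $m$ and $d$ are
polynomially bounded.
\myqed

\section{Alternative approaches}

\subsection{Multiset ordering both dimensions}

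Frisch {\em et al.} \cite{mset03} also propose multiset ordering the columns as
well as the rows. This ordering has ties. It is covered by Theorems~\ref{easy}
and~\ref{three}, but not by Theorem~\ref{boolean}. A direct reduction fills the
gap.

\begin{theorem}\label{double}
If $\preceq$ is the multiset ordering, satisfiability of $\Comb$ on 0/1 matrices
is NP-complete.
\end{theorem}
\myproof
We reduce from {\sc Cubic Exact Cover}. There is a row for each element. Each
set has a block of five columns and a block of two columns. Each of these
columns has one unassigned entry, which we call $\alpha_1,\ldots,\alpha_5$ and
$\beta_1,\beta_2$ respectively. The entries $\alpha_2,\alpha_3,\alpha_4$ are in
the rows of the three elements of the set. The entries $\alpha_1$ and $\beta_1$
share a new row, and $\alpha_5$ and $\beta_2$ share another. Every column in the
$t$th block from the left also has $t$ constant ones, each in a new row of its
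own. We put two of these constant rows first and last. All other entries are 0.

The rows are ordered iff each has sum 1. The columns are ordered iff
$\alpha_1\leq\cdots\leq\alpha_5$ and $\beta_1\leq\beta_2$ for every set. As
$\beta_1=1-\alpha_1$ and $\beta_2=1-\alpha_5$, this says that the five
$\alpha_i$ are equal. The rows of the elements then say that the sets with
$\alpha_i=1$ form an exact cover.
\myqed

Theorems~\ref{easy} to~\ref{double} give the classification in the introduction.

\begin{corollary}
Let $\preceq$ be the multiset ordering or any efficient tie-free column
ordering. Let $k_0,d_0\in\{2,3,\ldots\}\cup\{\infty\}$. On matrices with
$k\leq k_0$ and $d\leq d_0$, enforcing GAC on $\Comb$ is polynomial if $k_0=2$
or if both bounds are finite. It is NP-hard otherwise.
\end{corollary}

\subsection{Decomposition}

We might instead encode $\Comb$ into clauses, perhaps for an ordering found by
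an expensive computation in advance. Consider a CNF formula over the entries of
a 0/1 matrix and any auxiliary variables. It {\em detects failure} if, for each
partial assignment of the entries, unit propagation reaches a conflict exactly
when the assignment extends to no solution. Any decomposition that achieves GAC
must do this. The next bound needs no assumption from complexity theory.

\begin{theorem}
There is a $\delta>0$ such that the following holds for every tie-free column
ordering, efficient or not. For infinitely many pairs $(k,m)$, any CNF formula
that detects failure of $\Comb$ on $k\times m$ 0/1 matrices has size at least
$2^{(km)^\delta}$.
\end{theorem}
\myproof
We use the method of Bessiere {\em et al.} \cite{bknw}. Build the matrix of
Theorem~\ref{boolean} for graphs on $h$ vertices, with $q=\lfloor\sqrt
h\rfloor$. Efficiency affected only the time needed to find it. The size $km$ is
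bounded by a polynomial in $h$ that does not depend on the ordering. By
Lemma~\ref{network}, the graph enters the construction in just one way: each
missing edge fixes to 0 some entries that would otherwise be unassigned.

Whether a literal has been derived after $t+1$ rounds of unit propagation is a
monotone function of the literals derived after $t$ rounds. Unrolling the rounds
gives a monotone circuit, of size polynomial in the formula, that reports a
conflict. Its inputs indicate the missing edges, and it accepts iff there is no
$q$-clique. Exchanging AND with OR, and 0 with 1, gives a monotone circuit for
$q$-{\sc Clique}. Alon and Boppana \cite{ab} proved that such circuits have size
$2^{\Omega(\sqrt q)}$ when $3\leq q\leq\frac14(h/\log h)^{2/3}$. The formula
therefore has size $2^{\Omega(h^{1/4})}$.
\myqed

\section{Conclusions}

We have determined how far GAC on a multiset ordering can be extended to a
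matrix whose columns are also ordered. With two rows, any efficient column
ordering can be included in polynomial time. With three rows and unboundedly
many values, every such ordering gives an NP-hard problem. With two values and
unboundedly many rows, so does every efficient total order, and so does the
multiset ordering. This supports the practice in \cite{mset03} of propagating
the two dimensions separately.

These are worst case results, and the polynomials in the reductions for
arbitrary orderings have very large degree. The reductions repeat columns and
produce rows with equal multisets, so they do not cover strict ordering
constraints. Nor do they cover ways of breaking column symmetry that are not
given by an ordering of individual columns. We leave both cases open.

\end{document}
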